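\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title{Online Buffer Sharing without Per-Queue Counters:\\ Memory versus Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online buffer sharing, the $n$ output queues of a switch compete for one buffer of $B$ packets.
Every nonempty queue sends one packet per step, and a packet that does not fit in the buffer is lost.
A policy decides irrevocably which arriving packets to admit, with the aim of sending as many as possible.

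The Harmonic policy of Kesselman and Mansour (TCS 2004) is $(2+\ln n)$-competitive, and Addanki et al.\ (2025) gave a variant with constant work per arrival.
That variant still keeps counters for every queue and updates all of them as the queues drain.
We ask how many bits of state a policy needs if it cannot read the queue lengths for free.

Let $m=\min\{n,B\}$.
We show that the best competitive ratio of a randomized policy with $s$ bits, against an oblivious adversary, is $\Theta(\sqrt{m/s})$ whenever $C\log(nB)\le s\le m/\log^2 m$, where $C$ is an absolute constant.
Our policy takes constant time per arrival and per step.
For $n\le B\le n^{O(1)}$, a logarithmic randomized ratio therefore takes $\Theta(n/\log^2 n)$ bits, asymptotically less than one bit per port.
Deterministic policies have ratio $\Omega(m/s)$.
A grouped variant of Harmonic matches this bound when $n\le B=O(n)$ and $s$ lies between a sufficiently large constant and $n/\log n$.
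\end{abstract}

\section{Introduction}

A switch has output ports $1,\dots,n$, each with a FIFO queue, and the queues together can hold $B$ packets.
Time proceeds in steps.
In each step, finitely many packets arrive one after another, each labeled with a port.
Then every nonempty queue transmits one packet.

A policy \emph{admits} or \emph{rejects} each packet when it arrives.
An admitted packet is \emph{lost} if the buffer is full.
Otherwise it is \emph{accepted}, and it stays in its queue until it is transmitted.
We write $\ALG$ for the set of packets accepted under the policy and $\OPT$ for the set accepted by an optimal offline solution.
The policy is $c$-competitive if $|\OPT|\le c\cdot\E|\ALG|+\alpha$ on every sequence fixed in advance, where $\alpha$ does not depend on the sequence.
Our upper bounds have $\alpha=0$.
Throughout, $m=\min\{n,B\}$ is at least $12$, and $\log$ is the binary logarithm.

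Admitting every packet, known as Complete Sharing, needs no state, but its ratio is linear in $n$.
The widely used Dynamic Thresholds policy~\cite{CH98} keeps the length of every queue and has ratio $\Omega(\sqrt{n/\log n})$; see~\cite{HKM01} and the summary in~\cite{APS24}.
Kesselman and Mansour~\cite{KM04} introduced the $(2+\ln n)$-competitive Harmonic policy and proved a deterministic lower bound of $\Omega(\log n/\log\log n)$.
Constant ratios are possible if accepted packets may be evicted~\cite{HKM01,AEMV24,DN26}, which we do not allow.

Addanki, Dallot, Kellerhals, Pacut and Schmid~\cite{ADKPS25} recently studied the cost of running Harmonic.
Their modified policy makes a constant number of threshold checks per arrival.
Two costs remain, and both are shared with Dynamic Thresholds: the policy stores $\Theta(n)$ integers, and a transmission step takes up to $\Theta(n)$ operations.
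Are these costs necessary?
The question matters when admission is decided away from the queues, so that the policy has to maintain, or be sent, whatever it knows about them.

\begin{definition}[Policies with $s$ bits]
An \emph{$s$-bit policy} has a state in $\{0,1\}^s$, where $s\ge1$, and may depend on $n$, $B$ and $s$.
It is told the port of each arriving packet and is notified when a step ends.
It observes nothing else.
On each event it may change its state.
A randomized policy may start in a random state and toss fresh coins, but the random bits that it remembers are part of the state.
\end{definition}

In this note, we determine what $s$ bits are worth.
For $s\ge C\log(nB)$, with $C$ an absolute constant, we give a randomized $s$-bit policy with ratio $O(\sqrt{m/s}+\log m)$ (Theorem~\ref{th:flag}).
It takes constant time per arrival and per step.
We also prove that every randomized $s$-bit policy has ratio $\Omega(\sqrt{m/s})$ (Theorem~\ref{th:randlb}).
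The optimal randomized ratio is thus
\[
\Theta\bigl(\sqrt{m/s}\bigr)\qquad\text{for } C\log(nB)\le s\le m/\log^2 m .
\]
Consider the two ends of this range when $n\le B\le n^{O(1)}$.
At the upper end, $\Theta(n/\log^2 n)$ bits are necessary and sufficient to match the $O(\log n)$ guarantee of Harmonic in expectation.
At the lower end, a constant number of machine words gives the ratio $O(\sqrt{n/\log n})$, which is asymptotically no worse than Dynamic Thresholds with its $n$ counters.
The constant in our upper bound is large, and we make no claim about performance on real traffic.

Without randomization, the ratio is $\Omega(m/s)$ (Theorem~\ref{th:detlb}).
For $B\ge n$, running Harmonic on $r$ groups of ports gives the ratio $O(n/r+\log r)$ with $O(r\log(2B/n))$ bits (Theorem~\ref{th:group}).
Hence the optimal deterministic ratio is $\Theta(n/s)$ when $n\le B=O(n)$ and $s$ lies between a sufficiently large constant and $n/\log n$.
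For larger buffers, we leave a gap of a factor $O(\log(2B/n))$ in the deterministic memory bound.

We know of no earlier tradeoff between memory and competitive ratio for buffer sharing.
The closest results concern balls into bins, by Alon, Gurel-Gurevich and Lubetzky~\cite{AGL10} and by Benjamini and Makarychev~\cite{BM12}, and card guessing, by Menuhin and Naor~\cite{MN22}.
As in~\cite{AGL10,BM12}, our lower bounds count the behaviors available to the algorithm at each moment, and they hold even if the $s$ bits are supplied as advice.
Our policy borrows classification and random selection from call control~\cite{ABFR94}, hashed flags from Bloom filters~\cite{B70}, and probabilistic counting from Morris~\cite{M78}.
Hashed state has also been used heuristically for fair queue management~\cite{FKSS01}.
The square root comes from a further ingredient: the policy repeatedly erases its flags and moves to a fresh sample of the ports.

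\section{The Flag Policy and Its Efficiency}\label{sec:policy}

Suppose that the optimum stores about $h$ packets for each of $u$ ports, and that we want a $1/K$ fraction of this gain.
We could serve a $1/K$ sample of the ports and flag each port once it has received about $h$ packets.
This needs about $u/K$ flags.
Instead, we stop after $b$ flags are set, erase them, and draw a new sample.
Forgetting a port does little harm, because in $K$ samples it is expected to reappear only a constant number of times.
So $O(b)$ flags let us serve about $Kb$ ports, which is enough once $K^2b\ge u$.
The scale $h$ is unknown, and we guess it at random.

The memory of the policy is controlled by a power of two $\beta\ge1$.

\begin{definition}[Scales]
Let $\cH$ be the set of powers of two $h$ with $B/(2m)<h\le B/12$.
Let $h_{\min}$ and $h_{\max}$ be its least and greatest elements.
For $h\in\cH$, put $u_h=h_{\max}/h$ and $b_h=\min\{u_h,\beta\}$.
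Let $K_h\ge1$ be the least power of two with $K_h^2b_h\ge u_h$, and put $M_h=4K_hb_h$.
\end{definition}

Since $12\le m\le B$, we have $1\le h_{\min}\le B/m$, $h_{\max}>B/24$ and $u_h<m/6$.
We omit the subscript $h$ when the scale is fixed.
As $u/b$ is a power of two, $K\le u/b$ and $K\le\sqrt{2u/b}$.
In particular,
\begin{equation}\label{eq:param}
Kbh\le B/12\qquad\text{and}\qquad K^2bh>B/24 .
\end{equation}

\begin{algo}[The Flag Policy]
Initially, choose $h\in\cH$ with probability proportional to $K_h$.
Divide time into \emph{epochs} of $h$ steps.
Each epoch begins with a new \emph{round}, which runs as follows.
\begin{enumerate}
\item Clear the flags $1,\dots,2b$. Draw a fresh function $f\colon\{1,\dots,n\}\to\{1,\dots,M\}$ whose values are uniform and $4$-wise independent.
\item Admit a packet for port $q$ if and only if $f(q)\le 2b$ and flag $f(q)$ is clear. After admitting it, set flag $f(q)$ with probability $1/h$.
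\item As soon as $b$ flags are set, the round is \emph{complete}. If it was the $K$-th round of the epoch, reject all further packets of the epoch. Otherwise, start a new round.
\end{enumerate}
A round that is incomplete when its epoch ends is abandoned.
\end{algo}

The number $M$ is a power of two with $M\le4u\le n$.
To obtain $f$, take a uniformly random polynomial of degree at most three over the field with $2^{\lceil\log n\rceil}$ elements, and keep $\log M$ bits of its value.
Besides at most $2\beta$ flags, the policy stores the four coefficients, its parameters, the round number, the number of set flags, and the time modulo $h$.
This is $2\beta+O(\log(nB))$ bits in total.

We measure time in operations on words of $\Theta(\log(nB))$ bits.
A field multiplication and the drawing of a random word each count as one operation.
After initialization, the only task that is not obviously constant-time is clearing the flags.
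For this, pack the flags into words and use the standard constant-time array initialization~\cite[Exercise~2.12]{AHU74}, which adds two pointers per word.
The policy then uses $O(\beta+\log(nB))$ bits and constant worst-case time per arrival and per step.
Given $s\ge C\log(nB)$ bits, we can therefore take $\beta=\Theta(s)$.

\section{The Competitive Ratio of the Flag Policy}

\begin{theorem}\label{th:flag}
For $m\ge12$ and every power of two $\beta\ge1$, the Flag policy is $2^{14}\bigl(2\sqrt{m/\beta}+\log m\bigr)$-competitive against an oblivious adversary.
\end{theorem}

We first partition $\OPT$ by scale.
We then show that at scale $h$ the policy admits $\Omega(1/K_h)$ times as many packets as the corresponding part contains, and that few admitted packets are lost.

\begin{lemma}\label{lem:partition}
There is a partition of $\OPT$ into sets $\OPT_h$, $h\in\cH$, with the following property.
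In any epoch of length $h$, at most $2B$ packets of $\OPT_h$ arrive, and at most $25h$ of them have the same port.
\end{lemma}

\begin{proof}
Let the \emph{position} $d\le B$ of a packet of $\OPT$ be the length of its queue in the optimal solution just after it is accepted.
A packet that arrives in step $t$ is transmitted in step $t+d-1$.
Assign the packet to the greatest $h\in\cH$ with $h\le d$, or to $h_{\min}$ if there is none.
Then $d<24h$, because $d<2h$ if $h<h_{\max}$, and $d\le B<24h_{\max}$.

Fix an epoch of length $h$ and a port.
When the last packet of $\OPT_h$ for this port in the epoch is accepted, the queue holds fewer than $24h$ packets and has transmitted fewer than $h$ in the epoch.
This gives the bound $25h$.

If $h>h_{\min}$, every packet of $\OPT_h$ has $d\ge h$.
Those that arrive in the epoch are therefore all in the buffer just before its last transmission, so there are at most $B$.
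If $h=h_{\min}$, we use that at most $m$ packets are transmitted per step.
The optimum thus accepts at most $mh+B\le2B$ packets in the epoch.
\end{proof}

In the next three lemmas, the scale $h$ is fixed.
We give every packet an independent \emph{mark} with probability $1/h$, and we let an admitted packet set its flag exactly when it is marked.
This does not change the distribution of the run.

For a given epoch, let $X$ be the number of admitted packets and let $X_q$ be the number of those with port $q$.
Let $F$ be the number of admitted marked packets, which is the number of times a flag is set.
The decision on a packet is independent of its own mark, so
\begin{equation}\label{eq:wald}
\E X=h\cdot\E F .
\end{equation}

\begin{lemma}\label{lem:admit}
If $N$ packets of $\OPT_h$ arrive in an epoch, then $\E X\ge N/(2^{13}K)$.
\end{lemma}

\begin{proof}
For each port that receives a marked packet of $\OPT_h$ in the epoch, call the first such packet a \emph{witness}.
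Let $D$ be the number of witnesses.
A witness with port $q$ \emph{hits} flag $j\le2b$ under $f$ if $f(q)=j$.
Once a round has processed a witness that hits $j$, flag $j$ is set, whatever other packets have arrived.

We first condition on all marks, so that only the hash functions are random, and show that
\begin{equation}\label{eq:flags}
\E[F\mid\text{marks}]\ \ge\ \frac{\min\{D,\,96K^2b\}}{192K}.
\end{equation}

\emph{Case 1: $D<12M$.}
Let $x=\min\{D,M\}\ge D/12$.
Let $G\le2b$ be the number of flags hit by the first $x$ witnesses under the function of the first round.
The witnesses have distinct ports.
By pairwise independence, a given flag is hit with probability at least $x/M-\binom{x}{2}/M^2\ge x/(2M)$.
Hence $\E G\ge bx/M=x/(4K)$.
The first round either completes, and sets $b\ge G/2$ flags, or lasts for the whole epoch, and sets at least $G$ flags.
The conditional expectation of $F$ is thus at least $x/(8K)\ge D/(96K)$.

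\emph{Case 2: $D\ge12M$.}
Let $L_i$ be the number of witnesses processed in round $i$, with $L_i=0$ if the round never starts.
Condition also on the functions of the earlier rounds.
This fixes the starting point of round $i$, while its own function remains fresh.

Let $x\ge M$ be an integer such that more than $x$ witnesses remain, and put $\lambda=x/M\ge1$.
Let $Z$ count the witnesses among the next $x$ that hit a given flag.
Then $\E Z=\lambda$, and $4$-wise independence gives $\E(Z-\lambda)^4\le\lambda+3\lambda^2\le4\lambda^2$.
So $\Pr[Z=0]\le4/\lambda^2$.
If $L_i>x$, then the round is incomplete after these $x$ witnesses, so more than $b$ of the $2b$ flags are hit by none of them.
Markov's inequality gives $\Pr[L_i>x]\le8M^2/x^2$.
This bound is trivial if at most $x$ witnesses remain.
Since $M\ge4$,
\[
\E L_i=\sum_{x\ge0}\Pr[L_i>x]\le 3M+1+\sum_{x>3M}\frac{8M^2}{x^2}\le 3M+1+\frac{8M}{3}\le 6M .
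\]

Let $k=\min\{K,\lfloor D/(12M)\rfloor\}\ge1$.
If fewer than $k$ rounds complete, then the first $k$ rounds process all witnesses, so $L_1+\dots+L_k=D\ge12Mk$.
By Markov's inequality, this has probability at most $1/2$.
The conditional expectation of $F$ is thus at least
\[
\frac{bk}{2}\ge\min\Bigl\{\frac{bK}{2},\frac{bD}{48M}\Bigr\}=\frac{\min\{96K^2b,\,D\}}{192K},
\]
which proves~\eqref{eq:flags}.

It remains to average over the marks.
Suppose that a port receives $a\le25h$ packets of $\OPT_h$ in the epoch.
It has a witness with probability $1-(1-1/h)^a$.
This is at most $a/h$ and at least $1-e^{-a/h}\ge a/(a+h)\ge a/(26h)$.
By Lemma~\ref{lem:partition}, $\mu=\E D$ therefore satisfies $N/(26h)\le\mu\le2B/h$.
By~\eqref{eq:param}, $96K^2b>4B/h\ge\mu+1$.
Moreover, $D$ is a sum of independent indicators, so $\E D^2\le\mu(\mu+1)$.
Using $\min\{y,z\}\ge y-y^2/(4z)$ for $z>0$, we get
\[
\E\min\{D,96K^2b\}\ \ge\ \E\min\{D,\mu+1\}\ \ge\ \mu-\frac{\E D^2}{4(\mu+1)}\ \ge\ \frac{3\mu}{4}.
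\]
Now~\eqref{eq:wald} and~\eqref{eq:flags} give $\E X\ge h\mu/(256K)\ge N/(6656K)$, and $6656<2^{13}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $U=Kbh$. In every epoch and for every port $q$,
\[
\E X\le U,\qquad \E X^2\le2U\cdot\E X,\qquad \E X_q\le h/2,\qquad \E X_q^2\le3h\cdot\E X_q .
\]
\end{lemma}

\begin{proof}
At most $Kb$ marked packets are admitted in the epoch, so $\E X\le U$ by~\eqref{eq:wald}.
A round admits at most one marked packet for port $q$.
It admits none unless $f(q)\le2b$, which has probability $1/(2K)$.
There are at most $K$ rounds, so the argument for~\eqref{eq:wald}, restricted to port $q$, gives $\E X_q\le h/2$.

Let $I_i$ indicate that the $i$-th packet of the epoch is admitted.
Let $\mathcal F_i$ be the history up to and including the decision on this packet, but excluding its mark.
For $j\ge i$, the mark of packet $j$ is independent of $(\mathcal F_i,I_j)$.
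Hence $\E[\sum_{j\ge i}I_j\mid\mathcal F_i]$ is $h$ times the conditional expected number of admitted marked packets $j\ge i$, and so it is at most $U$.
Taking expectations in $X^2\le2\sum_iI_i\sum_{j\ge i}I_j$ yields $\E X^2\le2U\cdot\E X$.

Now restrict these sums to packets for port $q$.
Given $\mathcal F_i$, the current round admits at most one marked packet for $q$, and the later rounds together admit at most $1/2$ in expectation.
So the same argument applies with $3h/2$ in place of $U$.
\end{proof}

The policy never learns whether the buffer is full, and a queue may carry a backlog across many epochs.
We control this backlog by a quadratic drift argument in the style of Kingman~\cite{K62}.

\begin{lemma}\label{lem:loss}
Over the whole sequence, the expected number of lost packets is at most half the expected number of admitted packets.
\end{lemma}

\begin{proof}
Index the epochs by $\tau$, up to the last one with an arrival, and write $X_\tau$ and $X_{q,\tau}$ accordingly.
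Consider a second switch with an unbounded buffer that stores every admitted packet.
By induction over the events, its queues are never shorter than the real ones.
Let $Y_{q,\tau}$ be the length of its queue $q$ at the start of epoch $\tau$, and put $Y_\tau=\sum_qY_{q,\tau}$.
The sequence is fixed, and the policy starts each epoch afresh without looking at the buffer.
So the admissions in epoch $\tau$ are independent of $(Y_{q,\tau})_q$.

Let $W_{q,\tau}=\max\{Y_{q,\tau}-h,0\}$, the number of older packets still in queue $q$ when epoch $\tau$ ends.
Then
\[
Y_{q,\tau+1}\le W_{q,\tau}+X_{q,\tau}
\qquad\text{and}\qquad
W_{q,\tau}^2\le Y_{q,\tau}^2-2hW_{q,\tau}.
\]
Square the first inequality, and use the second one, independence and Lemma~\ref{lem:moments}:
\begin{align*}
\E Y_{q,\tau+1}^2
&\le \E Y_{q,\tau}^2-2h\,\E W_{q,\tau}+2\,\E W_{q,\tau}\cdot\E X_{q,\tau}+\E X_{q,\tau}^2\\
&\le \E Y_{q,\tau}^2-h\,\E W_{q,\tau}+3h\,\E X_{q,\tau}.
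\end{align*}
As $Y_{q,1}=0$, summing over $\tau$ gives $\sum_\tau\E W_{q,\tau}\le3\sum_\tau\E X_{q,\tau}$.
Together with $Y_{q,\tau+1}\le W_{q,\tau}+X_{q,\tau}$, this implies
\[
\sum_\tau\E Y_\tau\le4\sum_\tau\E X_\tau .
\]

A packet can be lost in epoch $\tau$ only if $Y_\tau+X_\tau\ge B$.
So at most $X_\tau(Y_\tau+X_\tau)/B$ packets are lost in that epoch.
By independence and Lemma~\ref{lem:moments}, the expected total loss is at most
\[
\frac1B\sum_\tau\bigl(U\,\E Y_\tau+2U\,\E X_\tau\bigr)\le\frac{6U}{B}\sum_\tau\E X_\tau .
\]
Finally, $6U/B\le1/2$ by~\eqref{eq:param}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flag}]
By Lemmas~\ref{lem:admit} and~\ref{lem:loss}, the policy at scale $h$ accepts at least $|\OPT_h|/(2^{14}K_h)$ packets in expectation.
With $R=\sum_{h\in\cH}K_h$, we obtain
\[
\E|\ALG|\ge\sum_{h\in\cH}\frac{K_h}{R}\cdot\frac{|\OPT_h|}{2^{14}K_h}=\frac{|\OPT|}{2^{14}R}.
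\]
The numbers $u_h$ are distinct powers of two in $[1,m/6)$, so there are at most $\log m$ of them.
If $u_h\le\beta$, then $K_h=1$.
Otherwise $K_h\le\sqrt{2u_h/\beta}$, and these terms sum to at most $\sqrt{m/(3\beta)}/(1-2^{-1/2})\le2\sqrt{m/\beta}$.
Hence $R\le2\sqrt{m/\beta}+\log m$.
\end{proof}

\section{Harmonic with Fewer Counters}

For a deterministic policy, we apply a version of the counting rule of~\cite{ADKPS25} to groups of ports.
Assume that $B\ge n$ and let $1\le r\le n$.
Split the ports into $r$ groups of at most $g=\lceil n/r\rceil$ ports each.
Put $\gamma=\max\{g,1+\ln r\}$ and $V=\lfloor B/\gamma\rfloor$.
Since $\gamma\le n\le B$, we have $V\ge B/(2\gamma)$.

\begin{algo}[The Grouped Harmonic Policy]
Keep a counter $x_j$ for each group $j$, initially zero.
When a packet for group $j$ arrives, let $y=x_j+1$.
If incrementing $x_j$ would leave at most $V/y$ counters with value at least $y$, then admit the packet and increment $x_j$.
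Otherwise, reject it.
At the end of each step, decrement every positive counter.
\end{algo}

\begin{theorem}\label{th:group}
For $B\ge n$ and $1\le r\le n$, the Grouped Harmonic policy uses $O(r\log(2B/n))$ bits and is $4\max\{\lceil n/r\rceil,1+\ln r\}$-competitive.
\end{theorem}

\begin{proof}
The rule ensures that, for each integer $y\ge1$, at most $V/y$ counters are at least $y$.
So the $k$-th largest counter is at most $V/k$, and the counters sum to at most $V(1+\ln r)\le B$.
A group that has packets in the buffer transmits at least one per step.
Thus $x_j$ is an upper bound on the number of buffered packets of group $j$, and no admitted packet is lost.

A self-delimiting code stores $x_j$ in at most $1+2\log(1+x_j)$ bits.
As $V\le Br/n$, we have $1+V/k\le2Br/(nk)$ for $k\le r$.
Using $r!\ge(r/e)^r$, the size of the state is at most
\[
r+2\sum_{k=1}^r\log\frac{2Br}{nk}\le r+2r\log\frac{2eB}{n}.
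\]

For the ratio, we use a three-way partition as in~\cite{ADKPS25}, with double counting in place of their matching.
Call a group \emph{active} in step $t$ if its counter is positive just before the transmissions of that step.
Let $a_t$ be the number of active groups, so that $\sum_ta_t=|\ALG|$.
We partition $\OPT$ as follows:
\begin{enumerate}
\item $P_1=\OPT\cap\ALG$.
\item $P_2$ consists of the other packets that the optimum transmits in a step in which their group is active.
\item $P_3$ consists of the remaining packets.
\end{enumerate}
Clearly $|P_1|\le|\ALG|$ and $|P_2|\le g\sum_ta_t=g|\ALG|$.

Consider a packet $p\in P_3$ that arrives in step $t$ and finds its counter at $y-1$.
Its group is active in steps $t,\dots,t+y-2$.
So $p$ is in the buffer of the optimum just before the transmissions of each of the steps $t,\dots,t+y-1$.
Since $p$ is rejected, at least $\lfloor V/y\rfloor$ other counters are at least $y$ when it arrives.
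Therefore
\[
a_t+\dots+a_{t+y-1}\ge y\lfloor V/y\rfloor+y-1\ge V .
\]
Sum this inequality over $P_3$.
Each $a_t$ is counted at most $B$ times, because the optimum holds at most $B$ packets.
Hence $|P_3|\le(B/V)|\ALG|\le2\gamma|\ALG|$, and $|\OPT|\le(1+g+2\gamma)|\ALG|\le4\gamma|\ALG|$.
\end{proof}

\section{Lower Bounds for the Competitive Ratio}

Our lower bounds hold for a larger class of policies.
In an \emph{advised $s$-bit policy}, an observer overwrites the $s$ bits before each arrival.
The observer knows the entire past, including the contents of the buffer, but not the port of the coming packet.
The decision may depend on the $s$ bits, the port, the step number and the index of the packet in the sequence.
In the randomized case, the policy and the observer also share an unlimited random string for free.
Every $s$-bit policy is an advised $s$-bit policy.

Both constructions use only the ports $1,\dots,m$, and they send a fixed number of at most $m$ packets in each step.
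They therefore also apply when the switch has only $n$ inputs of unit rate.

Fix the random string, if there is one.
Before the $i$-th arrival, let $A_i\subseteq\{1,\dots,m\}$ be the set of ports for which a packet would be \emph{accepted}.
This set is empty if the buffer is full, and otherwise it is determined by $i$ and the $s$ bits.
So $A_i$ belongs to a family $\cA_i$ that consists of the empty set and at most $2^s$ further sets.
The family does not depend on the ports of any packets.

\begin{theorem}\label{th:randlb}
Every randomized advised $s$-bit policy has competitive ratio at least $\frac1{24}\sqrt{m/s}$ against an oblivious adversary.
\end{theorem}

\begin{proof}
Let $k=\lceil\sqrt{sm}\rceil$, and draw ports $v_1,\dots,v_k$ independently and uniformly from $\{1,\dots,m\}$.
In each of $T$ steps, send $m$ packets, drawn independently as follows.
With probability $1/2$, the packet is \emph{heavy} and goes to $v_j$ for a uniformly random $j$.
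Otherwise it is \emph{light} and goes to a uniformly random port.

An offline solution can accept one packet for every port that occurs in a step, since $m\le B$.
Each port occurs with probability at least $1-(1-\frac1{2m})^m>1/3$.
Thus $\E|\OPT|\ge mT/3$.

Now fix the random string of the policy.
For a set $A$ of ports, put $\ell(A)=|A|/m$ and $w(A)=|\{j:v_j\in A\}|/k$.
For fixed $A$,
\[
\E e^{-kw(A)}=\bigl(1-(1-1/e)\,\ell(A)\bigr)^k\le e^{-k\ell(A)/2}.
\]
By Jensen's inequality and $A_i\in\cA_i$,
\[
\exp\Bigl(k\,\E\bigl[\ell(A_i)/2-w(A_i)\bigr]\Bigr)
\le\sum_{A\in\cA_i}\E e^{k(\ell(A)/2-w(A))}\le2^s+1\le e^{2s}.
\]
Given $v_1,\dots,v_k$, packet $i$ is independent of $A_i$.
It is therefore light and accepted with probability $\E\ell(A_i)/2$, and heavy and accepted with probability $\E w(A_i)/2$.
By the last display, the former probability is at most twice the latter plus $2s/k$.

The heavy packets go to at most $k$ ports, so at most $kT+B$ of them are accepted.
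Summing over all $mT$ packets gives
\[
\E|\ALG|\le3(kT+B)+\frac{2smT}{k}\le8\sqrt{sm}\,T+3B .
\]
This holds for every random string, and hence on average over the strings.
A $c$-competitive policy thus satisfies $mT/3\le c\,(8\sqrt{sm}\,T+3B)+\alpha$.
Letting $T\to\infty$ proves the claim.
\end{proof}

\begin{theorem}\label{th:detlb}
Every deterministic advised $s$-bit policy has competitive ratio at least $m/(8(s+1))$.
\end{theorem}

\begin{proof}
We send $\lceil m/2\rceil$ packets in each of $T$ steps.
Let $k=s+1$.
Given ports $v_1,\dots,v_k$, call the index $i$ \emph{bad} if some $A\in\cA_i$ with $|A|\ge m/2$ contains none of them.
If the ports are drawn independently and uniformly, each index is bad with probability at most $2^s2^{-k}=1/2$.
So we can fix $v_1,\dots,v_k$ such that at most half of the indices are bad.

We choose the port of packet $i$ by the first rule that applies.
\begin{enumerate}
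\item If $A_i$ contains some $v_j$, choose $v_j$.
\item If some port outside $A_i$ has not yet been used in this step, choose it.
\item Choose $v_1$.
\end{enumerate}
The policy accepts exactly the packets sent by rule~1.
They go to at most $k$ ports, so $|\ALG|\le kT+B$.

If rule~3 is used, then all ports outside $A_i$ have already been used in the step, so there are fewer than $m/2$ of them.
Since $A_i$ contains no $v_j$, the index $i$ is bad.
Hence rules~1 and~2 together are used at least $mT/4$ times.
An offline solution can accept all packets of rule~1, as the policy does.
Alternatively, it can accept all packets of rule~2, since they have distinct ports within each step and $m\le B$.
Thus $|\OPT|\ge mT/8$, and letting $T\to\infty$ proves the claim.
\end{proof}

An observer can run Grouped Harmonic and pass on one bit per group, saying whether a packet for that group would be admitted.
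For deterministic \emph{advised} policies, Theorems~\ref{th:group} and~\ref{th:detlb} therefore give the optimal ratio $\Theta(n/s)$ for all $B\ge n$ and $1\le s\le n/\log n$.
It remains open whether a deterministic policy that maintains its own state needs the extra factor $\log(2B/n)$ in memory.

\end{document}
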